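# Almost Sure Rates of Contractive Stochastic Approximation Can Beat Every Moment Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic approximation with a $\kappa$-contractive expected update and learning rate $\alpha/(n+1)$, Liu, Xie and Zhang (2026) prove that the squared error decays with every exponent below $\min\{1,2(1-\kappa)\alpha\}$, both almost surely and in mean. We show that the true almost sure and mean-square exponents can be essentially as far apart as this result permits. Given $\varepsilon>0$, $\kappa\in(0,1)$ and $\alpha>1/2$ with $2(1-\kappa)\alpha<1$, we construct a piecewise linear $\ell_\infty$-contraction whose almost sure exponent is $1$, while no moment has an exponent above $2(1-\kappa)\alpha+\varepsilon$. No choice of norm, smoothing or Poisson correction therefore lets their drift method find the almost sure exponent. An integral test gives the exact pathwise behavior: the upper envelope of the squared error is $n^{-1}\exp((\log n)^{1/2+o(1)})$, and no law of the iterated logarithm holds. In the same family, $\sqrt n$ times the error converges to laws with power tails of any index, or with logarithmic tails. Bounded additive i.i.d. noise suffices, and linear $Q$-learning realizes every map in the family.

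## 1 Introduction

Stochastic approximation (SA) goes back to Robbins and Monro (1951). With their harmonic learning rate it reads
$$\theta_{n+1}=\theta_n+\frac{\alpha}{n+1}F(\theta_n,Y_n).\tag{SA}$$
In reinforcement learning, $\{Y_n\}$ is a Markov chain, and the mean of $F$ is often $T(\theta)-\theta$ for a $\kappa$-contraction $T$ with fixed point $\theta_*$. Write $e_n=\theta_n-\theta_*$. The *almost sure exponent* is the supremum of all $\zeta$ with $n^\zeta\|e_n\|^2\to0$ a.s. The *$L^q$ exponent* is defined in the same way from $(\mathbb E\|e_n\|^q)^{2/q}$.

Improving on Qian et al. (2024), Liu et al. (2026) show that the almost sure and $L^2$ exponents are both at least $\min\{1,2(1-\kappa)\alpha\}$. One Poisson–Moreau drift gives both bounds. They ask whether their rates can be brought down to the $n^{-1}\log\log n$ of the law of the iterated logarithm (LIL). Recent concentration bounds come within logarithmic factors of this, but only for large $\alpha$ (Chen et al., 2025; Agrawal et al., 2026; Chandak, 2026).

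When $2(1-\kappa)\alpha<1$, the scalar map $T(\theta)=\kappa\theta$ rules out a better exponent in terms of $\kappa$ alone. Any improvement must adapt to the instance. For linear $T$ this is easy, because a suitable norm reflects the spectrum. Two questions arise for general contractions.

- (i) Does a well-chosen drift always find the almost sure exponent?
- (ii) If that exponent is $1$, is the rate $n^{-1}$ up to an iterated logarithm, or at least up to a power of $\log n$?

**We answer both questions negatively, and the gap in (i) is arbitrarily close to the largest possible one.** Table 1 summarizes the results.

| | Almost sure behavior of $\Vert e_n\Vert^2$ | Moment exponents | Limit of $\sqrt n e_n$ |
|---|---|---|---|
| Liu et al. (2026) | exponent $\ge\min\{1,2(1-\kappa)\alpha\}$ | same bound in $L^2$ | |
| Linear $T$, large $\alpha$ | $n^{-1}\log\log n$ | $1$ | Gaussian |
| **This work**, $a<b$ | $n^{-1}(\log n)^{2/p+o(1)}$ | $<1$ for $q>p$ | tail $r^{-p}$ |
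| **This work**, $a=b$ | $n^{-1}\exp((\log n)^{1/m+o(1)})$ | $\le2(1-a)\alpha$ for all $q>0$ | tail $(\log r)^{1-m}$ |

*Table 1: The last three rows give upper envelopes. The parameters are defined in Section 2, and $a$ can be arbitrarily close to $\kappa$.*

Our contraction has a ray along which convergence is slow, and noise eventually ends every passage near that ray. Long passages are frequent enough to dominate all moments, yet too rare to change the exponent of a sample path. The main construction is a delay line, which lets a very weak coupling shut the slow mode off completely.

## 2 Main Results

Throughout, $|\cdot|$ is the $\ell_\infty$ norm. Fix $0<a\le b\le\kappa<1$ and integers $m\ge1$, $D\ge0$ such that
$$a\bigl(1+2(b/\kappa)^D\bigr)\le\kappa,\qquad\text{and } m\ge2\text{ if }a=b.\tag{1}$$
If $b<\kappa$, the inequality holds for all large $D$. Write $\theta=(x,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^D$ and $z_0\doteq|w|$. Define $T$ by
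$$T^x=a\,(x-2|z_D|)_+,\qquad T^w_i=b\,\mathrm{sgn}(w_i)\min\{|w_i|,x_+\},\qquad T^z_j=b\,|z_{j-1}|\quad(1\le j\le D).\tag{2}$$
This map is piecewise linear and positively homogeneous, and it fixes $\theta_*=0$.

It is a $\kappa$-contraction for the norm $\|\theta\|=\max\{|x|,|w|,\max_j(\kappa/b)^j|z_j|\}$. Indeed, a change of norm one moves $z_j$ by at most $(b/\kappa)^j$ for $0\le j\le D$. This handles $T^z$, and by (1) it handles $T^x$. Finally, $T^w_i/b$ is the median of $w_i,x_+,-x_+$, which moves by at most one. Rescaling the coordinates turns $\|\cdot\|$ into $\ell_\infty$.

We run (SA) from any deterministic $\theta_0$.

**Assumption 2.1.** $\{Y_n\}$ is a finite, irreducible, aperiodic Markov chain with kernel $P$ and invariant law $\pi$.

**Assumption 2.2.** Each $F(\cdot,y)$ is Lipschitz, and $\sum_y\pi(y)F(\theta,y)=f(\theta)\doteq T(\theta)-\theta$.

**Assumption 2.3.** With $\xi(y)\doteq F(0,y)$, the matrix $\Sigma\doteq\lim_n n^{-1}\mathrm{Cov}\bigl(\sum_{i<n}\xi(Y_i)\bigr)$ is positive definite.

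**Assumption 2.4.** $\frac12<\alpha<\frac1{2(1-a)}$.

**Remark 1.** These conditions imply all assumptions of Liu et al. (2026). The simplest instance is $F(\theta,Y)=f(\theta)+Y$, where the $Y_n$ are i.i.d. vectors of independent fair signs.

Set
$$g\doteq\tfrac12-(1-a)\alpha>0,\quad \nu\doteq\alpha(b-a),\quad p\doteq\frac{m\nu}{g},\quad \Psi(r)\doteq\begin{cases}r^{-p},&a<b,\\(\log r)^{-m},&a=b.\end{cases}$$

**Theorem 1.** *Let Assumptions 2.1–2.4 hold.*

1. *For every nondecreasing $\psi:[0,\infty)\to[2,\infty)$, almost surely*
$$\limsup_{n\to\infty}\frac{\sqrt n\,|\theta_n|}{\psi(\log n)}=\begin{cases}0,&\text{if }\sum_k\Psi(\psi(k))<\infty,\\ \infty,&\text{if }\sum_k\Psi(\psi(k))=\infty.\end{cases}$$
2. *If $a=b$ and $\zeta>2(1-a)\alpha$, there is $c>0$ such that $\Pr(|\theta_n|^2\ge n^{-\zeta})\ge c(\log n)^{-m}$ for all large $n$.*
3. *If $a<b$ and $q>p$, there is $c>0$ such that $\mathbb E|\sqrt n\,\theta_n|^q\ge n^c$ for all large $n$.*

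The proof is in Appendix B.4. By part 1, the almost sure exponent is $1$, but no nondecreasing $\psi$ gives a finite positive limsup. Part 3 shows that the separation from the $L^2$ exponent persists on an open set of parameters $(a,b,\alpha)$. The extreme case is the following.

**Theorem 2.** *Let $\kappa\in(0,1)$, $\alpha>1/2$ and $2(1-\kappa)\alpha<\zeta_0<1$. There is a piecewise linear $\kappa$-contraction in $\ell_\infty$ with fixed point $0$ such that, under Assumptions 2.1–2.3:*

- *$n^\zeta|\theta_n|^2\to0$ a.s. for every $\zeta<1$;*
- *$|\theta_n|^2\ge n^{-1}\exp(\sqrt{\log n})$ infinitely often a.s.;*
- *$\Pr(|\theta_n|^2\ge n^{-\zeta_0})\ge c/\log^2n$ for large $n$. In particular, every $L^q$ exponent with $q>0$ is at most $\zeta_0$.*

*Proof.* Choose $a=b<\kappa$ with $2(1-a)\alpha<\zeta_0$. Take $m=2$ and $D$ satisfying (1). Apply Theorem 1, using some $\zeta\in(2(1-a)\alpha,\zeta_0)$ in part 2, and rescale the coordinates. ∎

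**Remark 2.** The gap cannot be wider. The $L^2$ exponent is at least $2(1-\kappa)\alpha$ by Corollary 1 of Liu et al. (2026). The almost sure exponent is at most $1$ for any contraction when $\Sigma\succ0$. Indeed, if $\sqrt n e_n\to0$ a.s., then summing $(i+1)(e_{i+1}-e_i)=\alpha F(\theta_i,Y_i)$ gives $\sum_{i<n}F(\theta_*,Y_i)=o(\sqrt n)$, which contradicts the central limit theorem.

## 3 Excursions Along a Slow Ray and Proof of Theorem 1

Put
$$\beta\doteq\alpha-\tfrac12,\quad \mu\doteq g+\nu,\quad \epsilon\doteq\tfrac12\min\{\beta,g\},\quad \chi(u)\doteq\int_0^ue^{\nu v}dv,\quad \Gamma(L)\doteq\int_L^\infty\chi(u)^{-m}du.$$
Then $g=\alpha a-\beta$ and $\mu=\alpha b-\beta$, and $\Gamma(L)$ is finite for $L>0$ by (1). For $u$ bounded away from zero, $\chi(u)^{-m}\asymp\Psi(e^{gu})$ and $\chi(u+1)\asymp\chi(u)$. Constants $c,C$ are deterministic and may change between lines. The letter $k$ always denotes an integer.

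### 3.1 Background on Diffusion Scaling

Let $X(t)\doteq\sqrt n\,\theta_n$ for $n=\lfloor e^t\rfloor$, with coordinates $(x(t),w(t),z(t))$. This process approximately solves $dX=h(X)dt+dB$, where $h(X)\doteq\alpha T(X)-\beta X$. The scaling is classical. We need a version with an exponentially small error, in which future noise is independent of the past.

**Lemma 1.** *On an extended probability space there are a two-sided Brownian motion $B$ with covariance $\alpha^2\Sigma$, a filtration $\{\mathcal G_k\}$ and $\delta>0$ with the following properties. The paths of $X$ and $B$ up to time $k$ are $\mathcal G_k$-measurable. The increments of $B$ after time $k$ are independent of $\mathcal G_k$. Moreover $X=\bar X+U+\rho$, where*
$$\bar X(t)\doteq\alpha\int_0^te^{-\beta(t-s)}T(X(s))\,ds,\qquad U(t)\doteq\int_{-\infty}^te^{-\beta(t-s)}dB(s),$$
*and the events $\Omega_k\doteq\{|\rho(t)|\le e^{-\delta t}\text{ for all }t\ge k\}$ satisfy $\Pr(\Omega_k^c)\le Ce^{-\delta k}$.*

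The proof is in Appendix B.1.

### 3.2 Ending an Excursion

Near the positive $x$-axis, $x$ grows like $e^{gt}$ and $w$ grows like $Ze^{\mu t}$. The coefficient $Z$ has a nondegenerate Gaussian component. The delay line $z$ passes $|w|$ on to $T^x$, and $T^x$ vanishes after a time $\tau$ with $|Z|\chi(\tau)\approx1$. From then on, $x$ decays at rate $\beta$. Since $Z\in\mathbb R^m$, a growth phase of length $u$ should have probability about $\chi(u)^{-m}$. The next two lemmas prove both sides of this estimate.

**Lemma 2.** *There are random variables $\sigma_k\ge0$ with $\Pr(\sigma_k>u)\le C\chi(u)^{-m}$ for all $k\ge0$ and $u>0$ such that, almost surely, $\sigma_k=o(k)$ and*
$$|X(t)|\le C\,\mathcal E(t)\ \text{ for all large }t,\qquad \mathcal E(t)\doteq\sup_{k\ge0}\exp\bigl(g\sigma_k-\epsilon|t-k-\sigma_k|\bigr).$$
*Moreover, for $L\ge1$,*
$$\limsup_{t\to\infty}\Pr(|X(t)|>e^{gL})\le C\,\Gamma(L).\tag{3}$$

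The proof is in Appendix B.2.

### 3.3 Starting an Excursion

For $R,u\ge1$, define
$$\mathcal S_{k,u}\doteq\bigl\{|X(k)|\le R,\ \text{ and }|X(k+v)|>Re^{gv}\text{ for all }v\in[1,u]\bigr\}.$$

**Lemma 3.** *For each $R\ge1$ there is $c_R>0$ such that, for all $k\ge0$, $u\ge1$ and all events $E\in\mathcal G_k$ contained in $\{|X(k)|\le R\}$,*
$$\Pr(E\cap\mathcal S_{k,u})\ge c_R\,\chi(u)^{-m}\Pr(E)-Ce^{-\delta k}.$$

The proof is in Appendix B.3. Theorem 1 follows from Lemmas 2 and 3 by Borel–Cantelli arguments.

### 3.4 Limitations of Drift-Based Analyses

Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(r)/(\log r)^m\to\infty$. Every positive power qualifies. Say that a drift *certifies* $\zeta$ if there are adapted integrable variables $W_n$ and deterministic summable $r_n\ge0$ such that, beyond a deterministic index,
$$W_n\ge\Phi(n^\zeta|\theta_n|^2),\qquad \mathbb E[W_{n+1}\mid Y_0,\dots,Y_n]\le(1+r_n)W_n+r_n.$$
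The argument of Liu et al. (2026) has this form, with $\Phi$ linear and $W_n$ equal to $(n+1)^\zeta$ times their Poisson–Moreau drift.

**Corollary 1.** *If $a=b$, no drift certifies any $\zeta>2(1-a)\alpha$, although the almost sure exponent is $1$.*

*Proof.* The recursion gives $\sup_n\mathbb EW_n<\infty$. For $2(1-a)\alpha<\zeta'<\zeta$, Theorem 1 gives $\mathbb EW_n\ge c\,\Phi(n^{\zeta-\zeta'})(\log n)^{-m}\to\infty$. ∎

### 3.5 A Side Product

The same lemmas show that the typical error still has order $n^{-1/2}$.

**Corollary 2.** *Under Assumptions 2.1–2.4, $\sqrt n\,\theta_n$ converges in law to some $X_\infty$. As $r\to\infty$, $\Pr(|X_\infty|>r)$ has exact order $r^{-p}$ if $a<b$, and $(\log r)^{1-m}$ if $a=b$.*

The proof is in Appendix B.5. Two dimensions already suffice for infinite variance. Take $D=0$, $m=1$, $a=\frac14$, $b=\frac12$ and $\kappa=\frac34$. Then $p=\alpha/(2-3\alpha)$, which is at most $2$ for $\frac12<\alpha\le\frac47$.

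## 4 Applications

Let $d=1+m+D$. Linear $Q$-learning along one trajectory of a fixed behavior policy is
$$\theta_{n+1}=\theta_n+\frac{d\alpha}{n+1}\phi(S_n,A_n)\Bigl(R_{n+1}+\gamma\max_{a'}\phi(S_{n+1},a')^\top\theta_n-\phi(S_n,A_n)^\top\theta_n\Bigr).\tag{4}$$

**Proposition 1.** *For every $\gamma\in(0,1)$ and every map (2), there are a finite MDP with $2d$ states and rewards $\pm1$, features in $\mathbb R^d$ that represent its optimal action values exactly, and a full-support behavior policy such that (4) satisfies Assumptions 2.1–2.3.*

The proof is in Appendix C. Under Assumption 2.4, Theorem 1 and both corollaries therefore hold for unmodified linear $Q$-learning on a realizable problem with a contractive expected update.

## 5 Related Work

**Convergence modes.** For smooth mean fields, the spectrum of the Jacobian determines the rate, and large gains give a Gaussian limit and an LIL (Pelletier, 1998; Koval and Schwabe, 2003). Nonsmoothness can make the limit non-Gaussian (Kersting, 1978; Zhang et al., 2024). In the constant-step setting of the latter work, the scaled error inherits the even moments of the noise, in contrast to Corollary 2.

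For learning rates $n^{-\eta}$ with $\eta<1$ and finite chains, the time-uniform bounds of Agrawal et al. (2026) already improve the exponent $2\eta-1$ of Liu et al. (2026) to $\eta$. Their heavy-tail examples and those of Chen et al. (2025) rely on multiplicative noise. So does the classical gap between sample and moment stability of linear systems (Arnold, 1984). We know of no earlier contractive SA with bounded additive noise whose almost sure and moment exponents differ.

**Noise-induced stabilization.** The idea that noise stabilizes a flow by ejecting it from an unstable ray, and leaves a heavy-tailed invariant law, comes from work on polynomial planar diffusions (Athreya et al., 2012; Herzog and Mattingly, 2015). Here the underlying flow is a strict contraction, and the instability comes from the $\sqrt n$ scaling. Describing escape by an effective Gaussian initial condition is standard (Day, 1995). Subtracting an averaged noise follows Bravo and Cominetti (2024) and Chandak (2026). The block coupling in Lemma 1 follows Berkes and Philipp (1979).

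## 6 Conclusion

On a single instance, the mean-square bound of Liu et al. (2026) can be sharp up to an arbitrarily small loss in the exponent while their almost sure exponent improves all the way to $1$. No drift in the sense of Section 3.4 detects this improvement, and the improved rate is not within any power of $\log n$ of $n^{-1}$.

Our examples have $2(1-\kappa)\alpha<1$, so they do not contradict an LIL for large gains. They also require $\alpha>1/2$, and their dimension grows as $\zeta_0\downarrow2(1-\kappa)\alpha$. We do not know the largest possible gap in a fixed dimension.

## A Auxiliary Lemmas

**Lemma 4 (known results).**

(a) *(Liu et al., 2026, Corollary 1.) Under Assumptions 2.1–2.2, $\mathbb E|\theta_n|^2\le Cn^{-2\delta_0}$ for some $\delta_0\in(0,\frac12)$.*

(b) *(Srikant, 2025, Corollary 1 of the corrected version.) Under Assumptions 2.1–2.3, for any initial law, the Wasserstein-1 distance from $n^{-1/2}\sum_{i<n}\xi(Y_i)$ to $N(0,\Sigma)$ is $O(n^{-1/3})$.*

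(c) *(Da Prato and Zabczyk, 1996, Chapters 4 and 7; Kulik and Scheutzow, 2015.) Consider $d\Xi=h(\Xi)dt+dB$ with Lipschitz $h$ and nondegenerate $B$. For $t>0$, the transition laws $P_t(\theta,\cdot)$ are mutually equivalent and continuous in $\theta$ in total variation. If an invariant probability exists, they converge to it in total variation for every $\theta$.*

The next two lemmas use Lemma 1, whose proof needs only Lemma 4. Restarting Lemma 1 at time $k$ gives, for $t\ge k$,
$$X(t)=e^{-\beta(t-k)}X(k)+\alpha\int_k^te^{-\beta(t-s)}T(X(s))ds+U_k(t)+\rho_k(t).\tag{5}$$
Here $U_k(t)\doteq\int_k^te^{-\beta(t-s)}dB(s)$, and $|\rho_k|\le2e^{-\delta k}$ on $\Omega_k$.

Call a positive function $V$ *slow* if $V(s)\le e^{\epsilon|t-s|}V(t)$ for all $s,t$. Define
$$\Lambda(t)\doteq\sup_{s\in\mathbb R}e^{-\epsilon|t-s|}(1+|U(s)|),\qquad G_k\doteq\int_k^\infty e^{-\mu(s-k)}dB^w(s),\qquad Z_k\doteq w(k)+G_k.$$
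The process $\Lambda$ is slow, stationary and at least $1$. It has all moments, because the supremum of $|U|$ over a unit interval does.

**Lemma 5.** (a) *For $r\ge0$ and $\eta>0$, $\Pr(|Z_k|\le\eta\Lambda(k)^r)\le C_r\eta^m$.*

(b) *For each $K$ there are $K',c>0$ such that, for $0<\eta\le1$ and on $\{|w(k)|\le K\}$,*
$$\Pr\bigl(|Z_k|\le\eta,\ |U_k(t)|\le K'e^{\epsilon(t-k)}\ \forall t\ge k\ \big|\ \mathcal G_k\bigr)\ge c\eta^m.$$

*Proof.* The vector $G_k$ has a nondegenerate Gaussian density $\varphi$ that does not depend on $k$. Gaussian regression gives $U_k(t)=U_k^\perp(t)+Q(t-k)G_k$, where $U_k^\perp$, $G_k$ and $\mathcal G_k$ are independent. The deterministic matrix function $Q$ is bounded by Cauchy–Schwarz.

Let $\Lambda^\perp$ be $\Lambda(k)$ computed after removing the term $QG_k$ from $U$. Then $\Lambda(k)\le C\Lambda^\perp(1+|G_k|)$. Also $\Lambda^\perp\le\Lambda(k)+C|G_k|$, so $\Lambda^\perp$ has all moments. Condition on $\mathcal G_k$ and $U_k^\perp$, and split according to $j\le|G_k|<j+1$. The conditional probability in (a) is at most
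$$\sum_{j\ge0}\sup_{|v|\ge j}\varphi(v)\,\bigl(C_r\eta(\Lambda^\perp)^r(j+2)^r\bigr)^m\le C_r\eta^m(\Lambda^\perp)^{rm}.$$
Taking expectations proves (a).

In (b), the event $|Z_k|\le\eta$ has conditional probability at least $c\eta^m$, and it forces $|G_k|\le K+1$. Independently, $\sup_{t\ge k}e^{-\epsilon(t-k)}|U_k^\perp(t)|$ is below a fixed constant with probability at least $1/2$. ∎

**Lemma 6.** *Work on $\Omega_k$. Suppose $X=\hat X+N$ on $[k,\infty)$, where $\hat X$ is absolutely continuous, $\hat X'=\alpha T(X)-\beta\hat X$, and $|N|\le V$ for a slow $V$. Then there is $Z'$ with $|Z'-Z_k|\le Ce^{-\delta k}$ such that, whenever $|w|\le x$ on $[k,t)$,*
$$|\hat w(t)-e^{\mu(t-k)}Z'|\le CV(t).$$

*Proof.* Put $Z'\doteq\hat w(k)+\alpha b\int_k^\infty e^{-\mu(s-k)}N^w(s)ds$. By (5), $N(s)=e^{-\beta(s-k)}N(k)+U_k(s)+\rho_k(s)$. Since $\alpha b=\mu+\beta$, stochastic Fubini gives
$$Z'=\hat w(k)+N^w(k)+G_k+O(e^{-\delta k})=Z_k+O(e^{-\delta k}).$$
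While $|w|\le x$ we have $T^w=bw$, so $\hat w'=\mu\hat w+\alpha bN^w$. Therefore
$$\hat w(t)=e^{\mu(t-k)}Z'-\alpha b\int_t^\infty e^{-\mu(s-t)}N^w(s)ds.$$
The last term is at most $CV(t)$ because $\mu>\epsilon$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 1

**Reduction to additive noise.** Put $X_n=\sqrt n\theta_n$ and $\varepsilon_n=F(\theta_n,Y_n)-f(\theta_n)-\xi(Y_n)$. By homogeneity of $T$,
$$X_{n+1}-X_n=\log(1+1/n)\,h(X_n)+\frac{\alpha(\xi(Y_n)+\varepsilon_n)}{\sqrt{n+1}}+O(n^{-3/2}|\theta_n|).$$
Consider the range $\lfloor e^k\rfloor\le n\le\lfloor e^{k+1}\rfloor$. Lemma 4(a) gives
$$\mathbb E\max_n n^{-1}|\theta_n|^2\le\sum_n Cn^{-1-2\delta_0}\le Ce^{-2\delta_0k}.\tag{6}$$
This controls the accumulated $O(\cdot)$ terms. It also controls the integral of $h(X(t))$ over an incomplete step.

Let $H_\theta$ be the centered solution of $H_\theta-PH_\theta=F(\theta,\cdot)-f(\theta)$. It is Lipschitz in $\theta$ because the chain is finite. With $\tilde H_\theta=H_\theta-H_0$,
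$$\varepsilon_n=[\tilde H_{\theta_n}(Y_{n+1})-P\tilde H_{\theta_n}(Y_n)]+[\tilde H_{\theta_n}(Y_n)-\tilde H_{\theta_{n+1}}(Y_{n+1})]+O\Bigl(\frac{1+|\theta_n|}n\Bigr).$$
The first bracket is a martingale difference of size $O(|\theta_n|)$, and the second telescopes. By Doob's inequality, summation by parts and (6), the largest partial sum of $\varepsilon_n/\sqrt{n+1}$ over the range has mean norm $O(e^{-\delta_0k})$.

**Construction of $B$.** Up to a fixed large integer time, take $B$ independent of the chain. For each later $k$, divide $[k,k+1]$ into intervals $[s,s+\Delta]$ with $\Delta=1/\lceil e^{k/4}\rceil$. The corresponding block of indices is $I=[\lfloor e^s\rfloor,\lfloor e^{s+\Delta}\rfloor)$. Its size is $|I|=e^s\Delta(1+O(\Delta))\asymp\Delta^{-3}$.

Treat the blocks in order. Given all earlier blocks and $B$ up to time $s$, the current block is a Markov chain started from one of finitely many laws. By Lemma 4(b), we can use fresh randomness to couple $|I|^{-1/2}\sum_I\xi(Y_n)$ with a conditionally $N(0,\Sigma)$ vector, at mean distance $O(\Delta)$. Let $B(s+\Delta)-B(s)$ be $\alpha\sqrt\Delta$ times this vector, and fill the interval with an independent Brownian bridge.

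Each new piece of $B$ is independent of the past, and the chain remains Markov given the enlarged past. The measurability and independence claims follow, with $\mathcal G_k$ generated by $\{Y_n:n<\lfloor e^k\rfloor\}$ and $\{B(t):t\le k\}$.

**The error.** Partial sums of $\xi(Y_n)$ differ by $O(1)$ from a martingale with bounded increments. Their maximum within $I$ therefore has $L^4$ norm $O(\sqrt{|I|})$. The weights $(n+1)^{-1/2}$ are monotone and equal $\sqrt{\Delta/|I|}\,(1+O(\Delta))$ on $I$. By summation by parts, $\sum_I\alpha\xi(Y_n)/\sqrt{n+1}$ differs from the Brownian increment by $O(\Delta^{3/2})$ in mean. The $1/\Delta$ blocks together contribute $O(\Delta^{1/2})$.

Within one block, both processes oscillate by $O(\sqrt\Delta)$ in $L^4$. The largest oscillation over all blocks is therefore $O(\Delta^{1/4})$ in $L^4$.

Let $J(t)\doteq X(t)-X(0)-\int_0^th(X)ds-B(t)$ and $J_k^*\doteq\sup_{[k,k+1]}|J(t)-J(k)|$. We have shown that $\mathbb EJ_k^*\le Ce^{-\delta_1k}$ for some $\delta_1>0$. The remainder $\rho=X-\bar X-U$ solves $d\rho=-\beta\rho\,dt+dJ$. Integration by parts gives
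$$\sup_{[k,k+1]}|\rho|\le e^{-\beta k}|\rho(0)|+C\sum_{j\le k}e^{-\beta(k-j)}J_j^*.$$
The right side has mean $O(e^{-2\delta k})$ if $2\delta<\min\{\beta,\delta_1\}$. Markov's inequality and a union bound finish the proof. ∎

### B.2 Proof of Lemma 2

Here "eventually" means beyond an almost surely finite time. Put $N=U+\rho$. By Lemma 1, eventually $\Omega_k$ holds and $|N|\le\Lambda$. By Lemma 5(a) and Borel–Cantelli, eventually $|Z_k|\ge k^{-2}$.

Write $\mathcal Kv(t)=\alpha\int_0^te^{-\beta(t-s)}v(s)ds$. Since $\epsilon<\beta$, for locally bounded $v$ and slow $V\ge c$,
$$v\le V\text{ eventually}\quad\Longrightarrow\quad\mathcal Kv\le CV\text{ eventually}.\tag{7}$$

**Step 1: the delay line.** Put $\bar z_0=|\bar w|$. We have $\bar x\ge0$, and $\bar z_j=b\mathcal K|z_{j-1}|\ge0$ for $j\ge1$. Hence $\bigl||z_j|-\bar z_j\bigr|\le|N|$ for $0\le j\le D$.

If $D\ge1$, then $|T^w|\le b|w|$ gives $\bar z_0\le\bar z_1$. For $1\le j<D$,
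$$\bar z_j-\bar z_{j+1}\le b\,\mathcal K(\bar z_{j-1}-\bar z_j+2|N|).$$
Induction with (7) shows that, eventually,
$$|w|\le|z_D|+C_0\Lambda.\tag{8}$$
For $D=0$ this is trivial. Also $T^x\le ax_+$, so eventually
$$\bar x'\le g\bar x+\alpha a\Lambda.\tag{9}$$

Fix $M=4C_0+9$. An *excursion* is a component of the open set $\{t:\bar x(t)>M\Lambda(t)\}$. In Steps 2 and 3, $k$ is large and $[k,t']$ lies in an excursion. Let $t_1$ be the first time in $[k,t']$ at which $\bar z_D\ge\frac34\bar x$, with $t_1=t'$ if there is none.

**Step 2: after $t_1$.** Wherever $\bar z_D>\frac23\bar x$ in the excursion,
$$2|z_D|\ge\tfrac43\bar x-2\Lambda\ge\bar x+\Lambda\ge x.$$
There $T^x=0$, so $e^{\beta t}\bar x$ is locally constant.

At the same times, $e^{\beta t}\bar z_D$ is locally nondecreasing. For $D\ge1$ this follows from $T^z_D\ge0$. For $D=0$, a largest coordinate of $\bar w$ exceeds $\Lambda$ in modulus, so it has the same sign as the corresponding coordinates of $w$ and $T^w$.

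Thus $\bar z_D/\bar x$ cannot fall below $3/4$ after reaching it, and $\bar x(t)=\bar x(t_1)e^{-\beta(t-t_1)}$ on $[t_1,t']$.

**Step 3: before $t_1$.** On $[k,t_1)$, (8) and the choice of $M$ give
$$\max\{|w|,|z_D|\}\le\tfrac34\bar x+(C_0+1)\Lambda\le\bar x-\Lambda\le x.$$
Apply Lemma 6 with $\hat X=\bar X$ and $V=\Lambda$. For large $k$ we have $|Z'|\ge|Z_k|/2$. With (8), this gives $|z_D(t)|\ge\frac12|Z_k|e^{\mu(t-k)}-C\Lambda(t)$. Since $|z_D|\le x$, we also have $T^x\le a(x-|z_D|)$. Therefore
$$\bar x'\le g\bar x+C\Lambda-\tfrac{\alpha a}2|Z_k|e^{\mu(t-k)}.$$
Integrate, using $\Lambda(t)\le\bar x(k)e^{\epsilon(t-k)}$ and $\epsilon<g$. For $t\le t_1$,
$$0\le e^{-g(t-k)}\bar x(t)\le C\bar x(k)-\tfrac{\alpha a}2|Z_k|\chi(t-k).$$
So there is a constant $C_1$ such that $t_1-k\le\tau$ whenever $|Z_k|\chi(\tau)\ge C_1\bar x(k)$. With Step 2, for any such $\tau$ and all $t\in[k,t']$,
$$\bar x(t)\le C\bar x(k)\,e^{g\min\{t-k,\tau\}-\beta(t-k-\tau)_+}\le C\bar x(k)\,e^{g\tau-\epsilon|t-k-\tau|}.\tag{10}$$

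**Step 4: the envelope.** Since $\Lambda\ge1$, (10) rules out an unbounded excursion. Thus any excursion containing a sufficiently large time starts at a large time $s$, where $\bar x(s)=M\Lambda(s)$. Put $k=\lfloor s\rfloor+1$. By (9), $\bar x\le C_2\Lambda$ on $[s,k]$.

For every $k\ge0$, define $\tau_k$ and $\sigma_k$ by
$$|Z_k|\chi(\tau_k)=C_1C_2\Lambda(k),\qquad\sigma_k=\tau_k+\epsilon^{-1}\log\Lambda(k).$$
The identity $\chi(u+v)=\chi(v)+e^{\nu v}\chi(u)$ gives
$$\chi(\sigma_k)\le C\Lambda(k)^{1+\nu/\epsilon}(1+|Z_k|^{-1}).$$
Lemma 5(a) and the moments of $\Lambda$ now yield $\Pr(\sigma_k>u)\le C\chi(u)^{-m}$. Since $\sum_{k\ge1}\chi(\eta k)^{-m}<\infty$ for every $\eta>0$, we get $\sigma_k=o(k)$ a.s. Hence $\mathcal E$ is finite and slow.

Because $g\ge2\epsilon$, the $k$-th term of $\mathcal E(t)$ is at least $\Lambda(k)e^{g\tau_k-\epsilon|t-k-\tau_k|}$. Taking $k=\lfloor t\rfloor$ shows that $\mathcal E\ge c\Lambda$. Together with (10), this gives $|x|\le C\mathcal E$ eventually, both inside and outside excursions. Since $|\bar w|\le b\mathcal Kx_+$ and $\bar z_j=b\mathcal K|z_{j-1}|$, repeated use of (7) gives $|X|\le C\mathcal E$ eventually.

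Finally, suppose the $k$-th term of $\mathcal E(t)$ exceeds $e^{gL}$. Then $\epsilon|t-k-\sigma_k|<g(\sigma_k-L)$, which implies $\sigma_k>L+c|t-k-L|$ with $c=\epsilon/(g+\epsilon)$. A union bound gives
$$\Pr(\mathcal E(t)>e^{gL})\le C\sum_{j\ge0}\chi(L+cj)^{-m}\le C\Gamma(L).$$
Shifting $L$ by a constant proves (3). ∎

### B.3 Proof of Lemma 3

We may assume $\chi(u)\le e^{\delta k}$, since otherwise the claimed bound is negative for $c_R\le1\le C$. Let $A$ be a large constant to be chosen, and let $\theta^A=(A,0,0)$. Below, constants denoted by $C$ or $C_3$ do not depend on $A$ or $R$.

**Steering.** Let $X^\circ$ move linearly from $X(k)$ to $\theta^A$ during $[k,k+1]$. Let $\omega$ be the path that makes $X^\circ$ solve (5) when substituted for $U_k+\rho_k$. It is $\mathcal G_k$-measurable and starts at $0$. On $E$, it is Lipschitz with constant $C(R+A)$.

By the Cameron–Martin theorem, the event $\sup_{[k,k+1]}|U_k-\omega|\le1$ has conditional probability at least $c(R,A)>0$ on $E$. On its intersection with $\Omega_k$, Gronwall's inequality gives
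$$|X(k+1)-\theta^A|\le C_3.\tag{11}$$
The intersection of $E$ with (11) belongs to $\mathcal G_{k+1}$. Apply Lemma 5(b) at time $k+1$, with $K=C_3$ and $\eta=1/\chi(u)\le1$. With probability at least $c'(R,A)\chi(u)^{-m}\Pr(E)-Ce^{-\delta k}$, the events $E$, $\Omega_k$, (11) and the event in Lemma 5(b) all hold. We show that together they imply $\mathcal S_{k,u}$.

**Growth.** Measure time $v$ from $k+1$. Let $\hat X'=\alpha T(X)-\beta\hat X$ with $\hat X(0)=\theta^A$, and put $N=X-\hat X$. By (5) and (11), $|N(v)|\le Ce^{\epsilon v}$. The vector $Z'$ of Lemma 6 satisfies $|Z'|\le C/\chi(u)$.

Let $v_*$ be the first time at which $\hat x(v)\le\frac A2e^{gv}$ or $|\hat w(v)|\ge\frac A4e^{gv}$. If $A$ is large, then $|w|\le x$ on $[0,v_*)$. Lemma 6 gives, up to time $v_*$,
$$|\hat w(v)|+|w(v)|\le C\bigl(e^{\mu v}/\chi(u)+e^{\epsilon v}\bigr).$$
Since $|z_j|\le b\mathcal K|z_{j-1}|+|N|$, with $\mathcal K$ taken from the new time origin, the same bound holds for $|z_D|$. Now integrate the equation for $\hat x$ using $T^x\ge a(x-2|z_D|)$. Using also $e^{\nu u}=1+\nu\chi(u)$, we obtain for $v\le\min\{u,v_*\}$
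$$e^{-gv}\hat x(v)\ge A-C-C\frac{\chi(v)}{\chi(u)}\ge A-2C,\qquad e^{-gv}|\hat w(v)|\le C.$$
For large $A$ this forces $v_*>u$. Enlarging $A$ in terms of $R$ gives $x(v)>Re^{g(v+1)}$ on $[0,u]$, which implies $\mathcal S_{k,u}$. ∎

### B.4 Proof of Theorem 1

Put $\ell=g^{-1}\log\psi$. The series in part 1 converges exactly when $\sum_k\chi(\ell(k))^{-m}$ does. By monotonicity, replacing $\ell(k)$ with $\ell(k/2)$ or $\ell(2k)$ does not affect convergence.

**Convergent series.** Here $\ell\to\infty$. For each $K$, Lemma 2 and Borel–Cantelli give $\sigma_k\le\ell(k/2)-K$ for all but finitely many $k$. The finitely many exceptional terms of $\mathcal E(t)$ tend to zero. The other terms with $k\le2t$ are at most $e^{-gK}\psi(t)$. For large $t$, the terms with $k>2t$ are at most $e^{g\sigma_k-\epsilon k/2}\le1$. As $K$ is arbitrary, $|X(t)|/\psi(t)\to0$ a.s.

**Divergent series.** Let $u_k=\lceil\ell(2k)\rceil$, and fix $k_0\ge1$ and $R\ge1$. Put $\mathcal I=\{k\ge k_0:u_k\le k\}$. Since $\sum_k\chi(k)^{-m}<\infty$, we have $\sum_{k\in\mathcal I}\chi(u_k)^{-m}=\infty$. For $k\in\mathcal I$, the event $\mathcal S_k\doteq\mathcal S_{k,u_k}$ implies
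$$|X(k+u_k)|>\psi(2k)\ge\psi(k+u_k).$$

For $j<k$, the event $\mathcal S_j\cap\{|X(k)|\le R\}$ is empty if $k\le j+u_j$, and it belongs to $\mathcal G_k$ otherwise. Hence
$$E_k\doteq\{|X(k)|\le R\}\setminus\bigcup_{j\in\mathcal I,\,j<k}\mathcal S_j\ \in\ \mathcal G_k.$$
The events $E_k\cap\mathcal S_k$ with $k\in\mathcal I$ are disjoint. Lemma 3 therefore gives $\sum_{k\in\mathcal I}\chi(u_k)^{-m}\Pr(E_k)<\infty$, so $\liminf_{k\in\mathcal I}\Pr(E_k)=0$. If no $\mathcal S_j$ with $j\in\mathcal I$ occurs, then for each $k$ either $E_k$ occurs or $|X(k)|>R$. Thus
$$\Pr\bigl(|X(t)|\le\psi(t)\ \forall t\ge k_0\bigr)\le\limsup_k\Pr(|X(k)|>R).$$
By (3), the right side tends to zero as $R\to\infty$. So almost surely $|X(t)|>\psi(t)\ge\psi(\log\lfloor e^t\rfloor)$ at arbitrarily large times. The series also diverges for $K\psi$, for every integer $K\ge1$. The limsup is therefore infinite.

**Parts 2 and 3.** By (3), we can fix $R$ with $\Pr(|X(k)|\le R)\ge\frac12$ for large $k$. Let $t=\log n$ and $\lambda\in(0,1)$, and put $k=\lceil\lambda t\rceil$ and $u=t-k$. Lemma 3 gives, for large $n$,
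$$\Pr(\sqrt n|\theta_n|>e^{gu})\ge c\chi(u)^{-m}-Cn^{-\delta\lambda}.$$

If $a=b$, the right side is at least $c(\log n)^{-m}$. On the event, $|\theta_n|^2\ge cn^{-2(1-a)\alpha-2g\lambda}$. Taking $\lambda$ small proves part 2.

If $a<b$, choose $\lambda$ with $m\nu(1-\lambda)<\delta\lambda$. The right side is then at least $ce^{-m\nu u}$. Hence $\mathbb E|\sqrt n\theta_n|^q\ge cn^{g(q-p)(1-\lambda)}$, which proves part 3. ∎

### B.5 Proof of Corollary 2

Let $P_v$ be the semigroup of $d\Xi=h(\Xi)dt+dB$. Start $\Xi$ from $X(k)$ at time $k$. By (5) and Gronwall's inequality, on $\Omega_k$ it stays within $O(e^{-\delta k})$ of $X$ over any fixed horizon. So for bounded Lipschitz $\varphi$,
$$\mathbb E\varphi(X(k+v))-\mathbb E(P_v\varphi)(X(k))\to0\quad\text{as }k\to\infty,\tag{12}$$
uniformly for bounded $v$.

The laws of $X(k)$ are tight by (3). By (12), a limit point $\pi_1$ of their Cesàro averages is $P_1$-invariant. Hence $\pi_\infty=\int_0^1\pi_1P_v\,dv$ is invariant for the semigroup. By Lemma 4(c), $\|P_v(\theta,\cdot)-\pi_\infty\|_{TV}$ is continuous in $\theta$ and decreases to zero. Dini's theorem makes this convergence uniform on compact sets. Apply (12) with $k=\lfloor t\rfloor-L$ and $v=t-k$. Letting $t\to\infty$ and then $L\to\infty$ shows that $X(t)$ converges in law to $\pi_\infty$.

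The upper tail bound follows from (3). For the lower bound, fix $R$ as in the last part of B.4, and take integers $1\le L\le L'<t$. The events $\mathcal S_{t-j,j}$ with $L\le j\le L'$ are disjoint, and each implies $|X(t)|>e^{gL}$. Apply Lemma 3, then let $t\to\infty$ and $L'\to\infty$. This gives
$$\Pr(|X_\infty|\ge e^{gL})\ge c\sum_{j\ge L}\chi(j)^{-m}\ge c\,\Gamma(L).$$
Finally, $\Gamma(g^{-1}\log r)$ has order $r^{-p}$ if $a<b$, and order $(\log r)^{1-m}$ if $a=b$. ∎

## C Proof of Proposition 1

We have
$$T^x/a=\max\{x,2|z_D|\}-2|z_D|,\qquad T_i^w/b=\max\{0,w_i,w_i+x\}-\max\{0,w_i,x\}.$$
So each coordinate of $T$ satisfies $(4/\gamma)T_i=h_{i,+}-h_{i,-}$, where each $h_s(\theta)=\max_{v\in V_s}v^\top\theta$ is nonnegative and $V_s$ is finite. After adding $2\|\theta\|_1$ to every $h_s$, we may assume that $\mathrm{conv}\,V_s$ contains the Euclidean ball of radius $2$. Let $\mathbf e_i$ denote the standard basis vectors.

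We first find a finitely supported law $\lambda_s$ on $\mathrm{conv}\,V_s$ that charges every point of $V_s$ and has mean zero and second moment $I/d$. Spread a small mass $\eta$ uniformly over $V_s$. Spread the rest uniformly over the points $v_\eta\pm M_\eta\mathbf e_i$, $1\le i\le d$. For small $\eta$, the two moment equations have a solution with $M_\eta$ positive definite, and $v_\eta\to0$, $M_\eta\to I$ as $\eta\to0$. These points then lie in the ball.

The states are the $2d$ pairs $s=(i,\pm)$. In state $s$, the behavior policy chooses each of two kinds of action with probability $1/2$:

- a uniformly random *probe* $(j,\pm)$, which has feature $\pm\mathbf e_j$ and leads to state $(j,\pm)$;
- an *ordinary* action, whose feature is drawn from $\lambda_s$ and which leads to a uniformly random state.

Rewards are independent fair signs. The optimal action values are therefore zero, and $\theta=0$ represents them.

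By construction, $\max_{a'}\phi(s,a')^\top\theta=h_s(\theta)$, and $\mathbb E[\phi\phi^\top\mid s]=I/d$. Ordinary actions contribute nothing to the mean of the bootstrap term, because their feature is centered and independent of the next state. Write (4) as (SA) with $Y_n=(S_n,A_n,R_{n+1},S_{n+1})$. In every state, the mean of $F$ is
$$d\Bigl(\frac{\gamma}{4d}\sum_j\mathbf e_j\bigl(h_{j,+}(\theta)-h_{j,-}(\theta)\bigr)-\frac\theta d\Bigr)=T(\theta)-\theta.$$

All state transitions have positive probability, so $\{Y_n\}$ is irreducible and aperiodic on its finitely many feasible values. Each $F(\cdot,y)$ is Lipschitz. Finally, $F(0,Y_n)=d\,R_{n+1}\phi(S_n,A_n)$ is a martingale difference with covariance $dI$, so $\Sigma=dI\succ0$. ∎
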